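# A Short Proof of the Scaling Laws for Discrete Neural Networks on Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialised depth-2 discrete network defines a prior over Boolean functions. Mingard et al. (2025) gave scaling laws for this prior on constant functions, functions with few ones, and parities, using separate arguments that include an independence approximation. We give a short and complete proof. A single inequality, valid for every non-constant function, reduces the prior of the whole network to a count for one neuron, and that count is exact in each of the remaining two families. The only probabilistic tools are independence of the neurons, a union bound and Markov's inequality. The argument also gives the leading constants in the first two laws.

## 1. Introduction

Random neural networks compute some functions far more often than others, and this bias is a candidate explanation for why they generalise (Valle-Pérez et al., 2019). For most architectures the prior $P(f)$ can only be sampled. The discrete fully-connected network (DFCN) of Mingard et al. (2025) can be analysed directly, because each hidden neuron is a clause of a Boolean formula.

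The main theorem of that paper (Theorem 3.2 and Table 2) describes $P(f)$ on three families of functions. Its proof, in their Appendix D, has the following parts.

- *Constant functions* are treated by inclusion–exclusion over sets of inputs.
- *Functions with $t$ ones* are treated by an extremal claim about subcubes, a construction for $t=1$, and an independence approximation for typical functions that is tested numerically.
- *Parities* are treated by a block decomposition of a minimal representation and Stirling's inequality.

We show that none of this machinery is needed.

### 1.1. Our contribution

1. **One estimate for all non-constant functions.** At width $M$, the prior equals $q(f)^M$ up to an explicit factor, where $q(f)$ is a probability for a single neuron (Lemma 3.3). No minimal representation has to be found.

2. **Exact counts for one neuron.** Sorting neurons by the coordinates they read gives $q(f)$ exactly for parities and for functions with few ones. This replaces both the extremal claim and the independence approximation.

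3. **The full theorem.** We obtain all three laws for every width $M\ge 2^{n-1}$ and every order of parity. The law for functions with $t$ ones extends from $t=O(n)$ to $t\le(5/4)^n$ (Theorem 3.5).

Given the definitions, the entire proof is Appendix A. It uses no result from the works cited below.

### 1.2. Related work

Simplicity bias was studied for general input–output maps by Dingle et al. (2018), and for networks on Boolean data by Valle-Pérez et al. (2019) and Mingard et al. (2019). The closest work is Mingard et al. (2025), to whom the model and the scaling laws are due; we know of no other proof of these laws. The model also appears in the thesis of Mingard (2025), but our comparisons refer to the paper.

Two ideas in Lemma 3.3 come from that paper: excluding the clauses that contradict $f$, and planting a formula for $f$ in some of the rows. There they are applied to particular functions. We apply them once, to all functions, by planting the leaves of a fixed-order decision tree. Reading a formula off such a tree is standard; see Mubayi et al. (2006) on short formulas for the complement of a small set. Counting the subcubes that meet a given set goes back at least to Rivest (1976).

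## 2. Preliminaries and intuition

### 2.1. Boolean functions and their complexity

Write $Q=\{0,1\}^n$. The *level sets* of $f:Q\to\{0,1\}$ are $f^{-1}(0)$ and $f^{-1}(1)$.

**Definition 2.1 (DNF complexity).** A *clause* is an AND of one or more literals $x_j$ or $\neg x_j$. A *DNF* is an OR of clauses, and the empty OR is false. The complexity $K(f)$ is the least total number of literals in a DNF for $f$ or for $\neg f$.

**Definition 2.2 (Function classes).** A *$t$-entropy* function takes the value 1 at exactly $t$ inputs. The *$k$-parity* function is $x_1\oplus\dots\oplus x_k$.

### 2.2. DFCNs as unions of subcubes

**Definition 2.3 (DFCN).** A DFCN of integer width $M=\alpha_w2^{n-1}$ is specified by rows $w_1,\dots,w_M\in\{-1,0,1\}^n$ and a sign $\beta\in\{-1,1\}$. It computes

$$
x\mapsto\mathbf 1\Big[\beta\sum_{i:\,w_i\ne0}\mathrm{ReLU}(w_i\cdot x+b_i)+\tfrac{1-\beta}{2}>0\Big],
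\qquad b_i=1-\#\{j:w_{ij}=1\}.
$$

As in Mingard et al. (2025), zero rows are switched off.

A nonzero row $w$ requires $x_j=1$ where $w_j=1$, and $x_j=0$ where $w_j=-1$. Its *cell* $C(w)$ is the subcube of inputs meeting all these requirements. We put $C(0)=\varnothing$.

The pre-activation of a nonzero row is 1 minus the number of violated requirements, so the neuron outputs the indicator of its cell. Hence the network computes the indicator of

$$U=C(w_1)\cup\dots\cup C(w_M)$$

when $\beta=1$, and the indicator of $Q\setminus U$ when $\beta=-1$.

## 3. Untrained networks

### 3.1. The prior over functions

**Definition 3.1 (Prior).** Draw all entries $w_{ij}$ and the sign $\beta$ independently and uniformly. Then $P(f)$ is the probability that the network computes $f$, and $P_{\rm const}$ is the probability that it computes one of the two constants.

By Section 2.2,

$$
P(f)=\tfrac12\Pr[U=f^{-1}(0)]+\tfrac12\Pr[U=f^{-1}(1)].\tag{1}
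$$

Let $C$ be the cell of one random row. A given input lies in the cell of exactly one row for each nonempty support. It therefore lies in $C$ with probability $p$, and in $\Lambda$ cells on average, where

$$
p=\frac{2^n-1}{3^n},\qquad
\Lambda=Mp=(1-2^{-n})\,\frac{\alpha_w}{2}\Big(\frac43\Big)^n .
$$

### 3.2. From one neuron to the whole network

**Definition 3.2.** Put

$$q(f)=\max_{b\in\{0,1\}}\Pr[C\subseteq f^{-1}(b)].$$

A binary word of length at most $n$, possibly empty, is a *mixed prefix* if $f$ takes both values on the inputs beginning with it. Let $s(f)$ be the number of mixed prefixes.

**Lemma 3.3 (One-neuron estimate).** *If $\alpha_w\ge1$ and $f$ is not constant, then*

$$
\tfrac12\,3^{-n s(f)}\,q(f)^M\le P(f)\le q(f)^M .
$$

*In particular,*

$$
0\le-\ln P(f)+M\ln q(f)\le 2n\,s(f).\tag{2}
$$

*Proof.* See Appendix A.1. ∎

### 3.3. The scaling laws

One further quantity describes the prior of a function with few ones.

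**Definition 3.4 (Mean number of patterns).** For $T\subseteq Q$ and $J\subseteq\{1,\dots,n\}$, let $T_J$ be the set of restrictions of points of $T$ to the coordinates in $J$. For a $t$-entropy function with $t\ge1$ and $T=f^{-1}(1)$, put

$$
\tau(f)=\frac1{2^n-1}\sum_{J\ne\varnothing}|T_J|.
$$

Each term is between 1 and $t$, so $1\le\tau(f)\le t$.

Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\alpha_w$, $t$ and $f$. Implied constants are absolute.

**Theorem 3.5.** *Let $\alpha_w\ge1$.*

*(i) Constant functions have $K(f)=0$, and*

$$-\ln(1-P_{\rm const})=(1+o(1))\,\Lambda.$$

*(ii) Let $1\le t\le(5/4)^n$. Every $t$-entropy function has $K(f)\le nt$ and*

$$-\ln P(f)=(1+o(1))\,\tau(f)\,\Lambda\le(1+o(1))\,t\Lambda .$$

*All but a fraction $o(1)$ of the $t$-entropy functions have $-\ln P(f)=(1+o(1))\,t\Lambda$.*

*(iii) For all $1\le k\le n$, the $k$-parity function has $K(f)=k2^{k-1}$ and*

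$$kM\ln\tfrac32\le-\ln P(f)\le kM(4+\ln3).$$

*More precisely, $-\ln P(f)=-M\ln\big(\tfrac12(2/3)^k+3^{-n}\big)+O(n2^k)$.*

*Proof.* Parts (i), (ii) and (iii) are proved in Appendices A.2, A.3 and A.4. ∎

Substituting the values of $M$ and $\Lambda$ gives Table 1.

| Function class | Scaling | Complexity | Ratio |
|---|---|---|---|
| Constant | $1-P_{\rm const}=2^{-\Theta(\alpha_w(4/3)^n)}$ | $0$ | $\alpha_w(4/3)^n$ |
| $t$-entropy | $P(f)\ge2^{-O(\alpha_wt(4/3)^n)}$ for all $f$, and $P(f)=2^{-\Theta(\alpha_wt(4/3)^n)}$ for typical $f$ | $\le nt$ | $\alpha_w(4/3)^n/n$ |
| $k$-parity | $P(f)=2^{-\Theta(\alpha_wk2^{n-1})}$ | $k2^{k-1}$ | $\alpha_w2^{n-k}$ |

*Table 1. The laws in Table 2 of Mingard et al. (2025), with quantifiers made explicit. The last column is the order of the displayed exponent divided by the complexity entry, taken as 1 for constants.*

The first row has to count the two constants together, since by (1) each has probability $P_{\rm const}/2$. In the second row, neither "typical" nor the inequality for $K(f)$ can be removed (Appendix B).

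## 4. Discussion

In all three laws the exponent is set by the cost of keeping every neuron away from certain inputs. Avoiding one input costs about $\Lambda$. Avoiding $t$ typical inputs costs about $t\Lambda$, because a random set of coordinates almost always tells them apart. Avoiding a level set of $k$-parity forces every active neuron to read all $k$ bits, at a cost of order $kM$. Covering the remaining inputs never changes the order of the exponent.

**Limitations.** We assume $\alpha_w\ge1$, as does the original theorem. The caption of the original table also mentions the weaker condition $\alpha_w\gg(3/4)^n$. That condition alone cannot give the whole table: $n$-parity needs $2^{n-1}$ clauses, so its prior is zero when $\alpha_w<1$.

Our proofs do cover narrower networks for simple targets, since Lemma 3.3 also holds whenever $M\ge s(f)$. For $t=O(n)$, parts (i) and (ii) hold as soon as $\alpha_w\gg n^3(3/4)^n$. Part (iii) holds as soon as $M\ge n2^k/k$.

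**Future directions.** Estimate (2) determines $\ln P(f)$ to leading order whenever $n\,s(f)$ is small compared with $M\ln(1/q(f))$. For any such family, the remaining task is to count the subcubes inside a level set.

## References

Alon, N., Moshkovitz, G., and Solomon, N. Traces of hypergraphs. arXiv:1804.10717, 2018.

Bollobás, B. and Radcliffe, A. J. Defect Sauer results. *Journal of Combinatorial Theory, Series A*, 72:189–208, 1995.

Dingle, K., Camargo, C. Q., and Louis, A. A. Input–output maps are strongly biased towards simple outputs. *Nature Communications*, 9:761, 2018.

Maximov, Y. DNF complexity of complete Boolean functions (in Russian). arXiv:1501.01331, 2015.

Mingard, C. *Generalisation and Optimisation in Neural Networks*. DPhil thesis, University of Oxford, 2025.

Mingard, C., Skalse, J., Valle-Pérez, G., Martínez-Rubio, D., Mikulik, V., and Louis, A. A. Neural networks are a priori biased towards Boolean functions with low entropy. arXiv:1909.11522, 2019.

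Mingard, C., Seier, L., Göring, N., Badelita, A.-V., London, C., and Louis, A. Characterising the inductive biases of neural networks on Boolean data. arXiv:2505.24060, 2025.

Mubayi, D., Turán, G., and Zhao, Y. The DNF exception problem. *Theoretical Computer Science*, 352:85–96, 2006.

Rivest, R. L. Partial-match retrieval algorithms. *SIAM Journal on Computing*, 5(1):19–50, 1976.

Valle-Pérez, G., Camargo, C. Q., and Louis, A. A. Deep learning generalizes because the parameter-function map is biased towards simple functions. In *ICLR*, 2019.

## A. Proof of the scaling laws

### A.1. The utility lemma

*Proof of Lemma 3.3.* Write $q=q(f)$ and $s=s(f)$. If $U$ equals a level set, then all $M$ independent cells lie in that set. So (1) gives $P(f)\le q^M$.

For the lower bound, let $S$ be a level set attaining $q$. For each $x\in S$, choose the shortest prefix of $x$ that is not mixed. It is nonempty because $f$ is not constant, so the inputs beginning with it form a cell inside $S$. Let $r$ be the number of distinct prefixes chosen. Their cells have union $S$, and:

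- $r\le s$. Deleting the last bit of a chosen prefix leaves a mixed prefix $v$. The words $v0$ and $v1$ cannot both be chosen, since $v$ is mixed.
- $r\le2^{n-1}\le M$. Two points of $S$ differing only in the last bit choose the same prefix.

We have $U=S$ whenever the first $r$ rows give these cells, in a fixed order, and the other cells lie in $S$. This event has probability $3^{-nr}q^{M-r}\ge3^{-ns}q^M$, and (1) gives the lower bound.

Finally, (2) follows by taking logarithms, as $\ln2+ns\ln3\le2ns$. ∎

### A.2. Function class: constant

The empty DNF shows that $K(f)=0$. The network is non-constant exactly when $U\notin\{\varnothing,Q\}$. A fixed input is uncovered with probability $(1-p)^M$, and $U$ is empty with probability $3^{-nM}$. Using one input for the lower bound and a union bound for the upper,

$$
(1-p)^M-3^{-nM}\le1-P_{\rm const}\le2^n(1-p)^M .
$$

Since $1-p\ge2\cdot3^{-n}$, the left side is at least $\frac12(1-p)^M$. Hence

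$$-\ln(1-P_{\rm const})=-M\ln(1-p)+O(n)=(1+o(1))\Lambda. \qquad ∎$$

### A.3. Function class: entropy

Let $T=f^{-1}(1)$ and $\tau=\tau(f)$. One clause for each point of $T$ gives $K(f)\le nt$. Every mixed prefix is a proper prefix of a point of $T$, so also $s(f)\le nt$.

**Every function.** A row with support $J\neq\varnothing$ prescribes a pattern on $J$. Its cell meets $T$ exactly when that pattern belongs to $T_J$. Therefore

$$
\Pr[C\cap T\ne\varnothing]=3^{-n}\sum_{J\ne\varnothing}|T_J|=p\tau.\tag{3}
$$

So $C$ lies in $f^{-1}(0)$ with probability $1-p\tau$, and in $T$ with probability at most $p\tau+3^{-n}$. As $p\tau\le(5/6)^n$, we have $q(f)=1-p\tau$ for large $n$. Since $n^2t\le n^2(5/4)^n=o(\Lambda)$ and $\tau\ge1$, estimate (2) gives

$$
-\ln P(f)=-M\ln(1-p\tau)+O(n^2t)=(1+o(1))\,\tau\Lambda .
$$

**Typical functions.** Choose $T$ uniformly among the $t$-element subsets of $Q$. The loss $t-|T_J|$ is at most the number of pairs in $T$ that agree on $J$. Two distinct random points agree on $J$ with probability $(2^{n-|J|}-1)/(2^n-1)\le2^{-|J|}$. Averaging over nonempty $J$,

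$$
\mathbb E[t-\tau]\le\binom t2\frac{(3/2)^n-1}{2^n-1}\le t^2\Big(\frac34\Big)^n\le t\Big(\frac{15}{16}\Big)^n .
$$

Put $\delta=(15/16)^{n/2}$. Since $t-\tau\ge0$, Markov's inequality gives $\tau\ge(1-\delta)t$ for all but a fraction $\delta$ of the sets $T$. ∎

### A.4. Function class: parity

A nonempty cell lies in a level set of $k$-parity exactly when it fixes all of $x_1,\dots,x_k$. A DNF for either level set therefore needs a separate clause, of length at least $k$, for each of its $2^{k-1}$ patterns on these bits. One clause of length $k$ per pattern suffices, so $K(f)=k2^{k-1}$.

A random row fixes all $k$ bits with probability $(2/3)^k$, and its cell is then equally likely to lie in either level set. Adding the zero row,

$$
q(f)=\tfrac12(2/3)^k+3^{-n},\qquad\text{so}\qquad 3^{-k}\le q(f)\le(2/3)^k .
$$

The mixed prefixes are the words of length less than $k$, so $s(f)<2^k$. Because $2^j/j$ is nondecreasing on the positive integers,

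$$2n\,s(f)\le2n2^k\le2k2^n\le4kM.$$

Both estimates in (iii) now follow from (2). ∎

## B. Notes on the entropy law

Nothing in this appendix is used in the proof of Theorem 3.5.

### B.1. Atypical functions

Put $\gamma=\log_2(3/2)$. If $T$ is a subcube with $t=2^d$ points, then $\sum_J|T_J|=3^d2^{n-d}$, where the sum includes $J=\varnothing$. Thus $\tau=(1+o(1))t^\gamma$, and the exponent $t\Lambda$ fails for such functions when $t\to\infty$.

This is the extreme case. Bounds of the following kind are known (Rivest, 1976; Bollobás and Radcliffe, 1995; see also Alon et al., 2018), and we include a proof for completeness.

**Proposition B.1.** *Every $t$-entropy function with $t\ge1$ has $\tau(f)\ge t^\gamma$.*

*Proof.* Let $N(T)=\sum_J|T_J|$, including $J=\varnothing$. Since $\tau=(N(T)-1)/(2^n-1)$, it suffices to show that $N(T)\ge2^n|T|^\gamma$. This is clear if $n=0$ or $T$ is empty.

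Otherwise, split $T$ by its last bit into $A,B\subseteq\{0,1\}^{n-1}$, of sizes $a\ge b$. By induction,

$$
N(T)=N(A)+N(B)+N(A\cup B)\ge2^{n-1}(2a^\gamma+b^\gamma).
$$

With $z=(b/a)^\gamma\in[0,1]$, it remains to check that $2+z\ge2(1+z^{1/\gamma})^\gamma$. The right side is twice the $\ell_{1/\gamma}$ norm of $(1,z)$, so it is convex in $z$. The two sides agree at $z=0$ and $z=1$. ∎

Together with (3), this gives $\Pr[U\cap T=\varnothing]\le e^{-\Lambda t^\gamma}$ for every nonempty $T$. It recovers, to leading order, the auxiliary upper bound in Appendix D.3 of Mingard et al. (2025).

### B.2. The complexity entry

The complexity $K(f)$ can be much smaller than $nt$, even for typical $f$. We use a construction of Zhuravlev and Kogan, described by Maximov (2015).

Call two coordinates equivalent if they are equal at every point of $T$. There are $d\le2^t$ classes. Within each class of size at least two, take the clauses $x_i\wedge\neg x_j$ around a cycle. These use at most $2n$ literals in total, and cover exactly the inputs that are non-constant on some class. The other inputs outside $T$ are covered by at most $2^d$ clauses on $d$ representative coordinates.

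This is a DNF for $\neg f$, so $K(f)\le2n+d2^d$. For $t=\lfloor\log_2\log_2n\rfloor-1$, the bound is $O(n)=o(nt)$. The ratio in the second row of Table 1 is therefore, for typical $f$, a lower bound on the order of $-\ln P(f)/K(f)$, and it is not attained for every $t=O(n)$.
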